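# Can Transformers Provably Learn to Connect Separated Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reader who learns from one text how $B$ depends on $A$, and from another how $C$ depends on $B$, can compute $C$ from $A$. Yin and Wang (2025) study this skill through the FTCT task (Fragmented at Training, Chained at Testing). They prove that some two-layer Transformer nearly minimizes the training loss on fragments and solves complete chains, and they leave open whether training finds such a model. We prove that it does, for a two-layer Transformer whose first layer is a fixed parser independent of the graph. SGD with weight clipping trains the second attention layer and the output weights jointly, from any small initialization. After polynomially many steps, the training loss is within $\epsilon$ of the optimum and the few-shot test error is exactly zero. The graph may be any directed acyclic graph, and its fragments need no symmetry. Fragments of two vertices, the shortest that contain an edge, suffice at every depth. We also show that low training loss alone does not imply this conclusion: some unclipped weights have smaller training loss and fail on every test input.

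## 1 Introduction

People routinely combine facts that they met in different places. One page says that $B$ is $A$ plus one, another says that $C$ is $B$ plus two, and a reader who is given $A$ can find $C$. Yin and Wang (2025) isolate this skill in the FTCT task. A model is trained on short pieces of a hidden causal graph, mixed with noise. It is then shown chain-of-thought (CoT) demonstrations of a complete chain, and must work through that chain from a new starting value.

Their main result, Theorem 5.4, exhibits a two-layer Transformer with nearly optimal few-shot training loss and no test errors. Its weights are written down by hand from the graph, and the authors point out that this proves existence only. We strengthen it to a learning theorem by answering three questions: 1) Does training find a Transformer that connects the fragments? 2) How long must the fragments be? 3) Why does the trained model follow the right rule when wrong rules also fit the data?

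For question 1), we analyze SGD on the next-token loss, with clipped weights. There are no training stages, auxiliary losses or attention labels. We prove that the last iterate satisfies both conclusions of the existence theorem. It also handles more demonstrations than it saw in training and, given enough training noise, test prompts that contain noise.

For question 2), the experiments of Yin and Wang show a transition when the fragment length reaches about $0.3$ times the depth of the graph. We show that the task itself imposes no such ratio. Two vertices per fragment are enough at every depth. One is not, because the training distribution is then independent of the edge operations.

For question 3), the obstacle is that fragments teach false rules. On a path with fragments of length $M$, the vertex $v_{M+1}$ is absent whenever $v_1$ and $v_M$ are both present. Exploiting this lowers the training loss and ruins the test. Two facts protect our model. With bounded output weights, a near-optimal model cannot attend to keys whose meaning varies across examples. And a potential function prevents SGD from suppressing the keys whose meaning is fixed.

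In short:

1. Clipped SGD reaches nearly optimal training loss and zero few-shot test error in polynomially many steps.
2. The fragment length needed is exactly two.
3. Generalization comes from bounded weights together with an invariant of the dynamics.

The first layer of our model is not trained. It parses the text format, and knows nothing about the edges, their operations, or which vertices are noise. Matching against the demonstrations, retrieving the parent and applying the operations are all learned.

## 2 Related Works

**Step-by-step reasoning.** We know of no earlier learning guarantee for FTCT. The closest results concern other CoT tasks. Huang et al. (2025) prove that a one-layer Transformer learns state tracking when each clause is embedded as one vector. Yang et al. (2025) treat path finding in trees, and Ran-Milo et al. (2026) treat chain traversal by policy gradient with linear attention. Ma and Sojoudi (2026) prove that a two-layer model learns depth-first search. They fix the first layer, as we do. They also fix the value and output matrices, and train linear attention by gradient flow on a permutation-averaged loss. In these works the relations are listed in the prompt, and the data are invariant under renaming vertices. In FTCT the relations must be stored in the weights, and vertex names carry correlations that break at test time. Our analysis handles these correlations for softmax attention with trained outputs.

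**In-context learning.** Copying the vertex order from a demonstration is the job of an induction head (Olsson et al., 2022). Bietti et al. (2023) and Nichani et al. (2024) analyze how such heads form on Markov data. Unlike us, they also study how the first layer is learned. They do not study the composition of separately stored facts.

**Compositional generalization.** Prystawski et al. (2023) explain why intermediate steps help when training samples are local, and Chang et al. (2026) study the limits of generalization by pattern matching. The general length-generalization bounds of Izzo et al. (2025) require agreement on all short strings, in the worst case or on average. FTCT does not supply this, since distant vertices never appear together in training.

**Optimization of attention.** Tarzanagh et al. (2023) and Varre et al. (2026) study how gradient methods concentrate attention. Our proof adapts four older ideas. We view keys as the specialists of Freund et al. (1997). We combine gradient domination with a lower bound on the weight of good choices, as Mei et al. (2020) do for softmax policies. Our potential resembles the balancing laws of Du et al. (2018). Finally, we handle gradient noise by the Moreau envelope method of Davis and Drusvyatskiy (2019).

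## 3 The FTCT Task

We recall the task of Yin and Wang and make its sampling rules explicit.

### 3.1 Causal Structure

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed acyclic graph with $\mathcal V\subset\mathcal V_{\rm all}$. The vertices outside $\mathcal V$ are *noise*. Each $v\in\mathcal V_{\rm all}$ has a finite set $\mathrm{VALS}(v)$ of at least two integers, and a nonempty set $\mathrm{CONT}(v)$ of at most $c$ context tokens. Context sets are disjoint. The examples of Yin and Wang have $c=7$.

Each edge $(u,v)$ adds a constant and maps $\mathrm{VALS}(u)$ into $\mathrm{VALS}(v)$. Following the original definition, we assume that some assignment $h$ of values satisfies all the edge equations. Thus $(u,v)$ adds $h(v)-h(u)$. A *chain* is a directed path.

The vocabulary $\mathcal A$ consists of vertices, values, context tokens, "=", "?", the comma and the newline. Write $A=|\mathcal A|$.

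### 3.2 Data Generation

**Step 1. Orders.** For training, draw a chain, called the *fragment*, from an arbitrary distribution whose positive probabilities are at least $\pi$. Choose $M'\ge2$ distinct noise vertices uniformly, and interleave them uniformly with the fragment. The resulting list is the *order*.

For testing, the order is a chain with at least two vertices. It is *covered* if each of its edges lies in a subchain that is a possible fragment. If every chain of $M\ge2$ vertices is a possible fragment, then every chain of at least $M$ vertices is covered. This includes the longest chains, which form the original test set.

**Step 2. Lines.** The *clause* of $v$ is a run of context tokens followed by $v$, "=" and a value. The run is an initial segment, of uniform length in $\{1,\dots,|\mathrm{CONT}(v)|\}$, of a uniform ordering of $\mathrm{CONT}(v)$. Noise vertices and the first chain vertex get uniform values, and the other values follow the edges. A *line* for the order $(v_1,\dots,v_m)$ is the header "$v_m$ = ?" followed by the clauses, separated by commas.

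**Step 3. Documents.** A $k$-shot document has $k+1$ lines with the same order. The lines are independent given the order and are separated by newlines. The *input* ends at the first comma of the last line, and the *label* is the rest. A *scored prefix* is the input followed by a proper, possibly empty, prefix of the label.

A *noisy* test document may also have any number of distinct noise vertices in its order. Its input extends through the comma after the first chain vertex in the last line.

### 3.3 Training and Testing Loss

For $K\ge2$, the few-shot training loss is
$$\widehat L_{\rm train}(\theta)=\sum_{k=1}^{K-1}\mathbb E_{k\text{-shot}}\sum_{z_{1:t}\text{ scored}}-\log P_\theta(z_{t+1}\mid z_{1:t}).$$
Let $L^*$ be its minimum over all predictors. The original sum omits the first label token. Our bound applies to that sum too, since each prefix contributes a nonnegative excess.

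The test loss $L^k_{\rm test}$ is the probability that greedy decoding gets the vertex–value pairs of a $k$-shot label wrong. Decoding stops when the header's vertex has received a value.

Fix any bound $K'\ge K$ on the number of test shots. Every document then has length at most
$$T=(K'+1)\big(3+(c+4)|\mathcal V_{\rm all}|\big).$$

## 4 The Transformer and Its Training

### 4.1 Architecture

At position $t$, the first layer computes the number $j_t$ of newlines in $z_{1:t}$ and the *state*
$$\sigma_t=(z_t,\nu_t,\Gamma_t).$$
Here $\nu_t$ is the last vertex token strictly before $t$, with $\nu_1=z_1$. The set $\Gamma_t$ holds the tokens of the current context run up to $t$, and is empty if $z_t$ is not a context token.

In a prefix $z=z_{1:t}$, each position $s\le t$ gives a *pair*
$$f_s=(\sigma_t,\sigma_s,\mathbf 1[j_s=j_t]),$$
with *query* $\sigma_t$, *key* $\sigma_s$, and a flag recording whether they share a line. There are at most $F=2A^44^c$ pairs. Each has a trainable score $W_f\in\mathbb R$ and a trainable output vector $U_f\in\mathbb R^{\mathcal A}$. The second layer is one softmax head:
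$$a_f(z)=\frac{\sum_{s:f_s=f}e^{W_f}}{\sum_{s\le t}e^{W_{f_s}}},\qquad \ell(z)=\sum_f a_f(z)U_f,\qquad P_\theta(\cdot\mid z)=\mathrm{softmax}(\ell(z)).\tag{1}$$

Appendix A realizes (1) as a two-layer Transformer whose query–key matrix is given by $W$ and whose output matrix is given by $U$. It has an MLP after each attention layer, whereas the construction of Yin and Wang has only the last one.

### 4.2 SGD with Weight Clipping

Given $\epsilon\in(0,1)$, set
$$R=\tfrac12\log(2KTA/\epsilon)\ge1,\qquad \kappa=\frac1{4R^2A},$$
$$\Theta=\{\theta=(W,U): W_f\le R\text{ and }\|U_f\|_\infty\le R\text{ for all }f\}.$$
Start at any $\theta_0$ whose entries have magnitude at most $1/(100T)$, for example zero.

At each step, sample one training document for each $k\in\{1,\dots,K-1\}$. Let $\hat g$ be the gradient of their total loss, divided by $KT$. Update
$$W\leftarrow W-\kappa\eta\,\hat g_W,\qquad U\leftarrow U-\eta\,\hat g_U,$$
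and clip each coordinate back into $\Theta$. This is projected SGD in the norm $\|\theta\|^2=\|W\|_2^2/\kappa+\|U\|_2^2$. Inner products below are Euclidean.

## 5 SGD Learns the Underlying Program

### 5.1 The Program and Its Decisive Pairs

The underlying program of Yin and Wang assigns a *target* set $S(z)$ to every scored prefix.

| Last token of $z$ | Target $S(z)$ |
|---|---|
| comma after the clause of $u$ | $\mathrm{CONT}(v)$, where $v$ follows $u$ in the order |
| context token of $v$ | $\{v\}\cup(\mathrm{CONT}(v)\setminus\Gamma_t)$ |
| vertex | "=" |
| "=" after $v$, whose parent $u$ on the chain has value $q$ in this line | $\{q+h(v)-h(u)\}$ |
| "=" after any other $v$ | $\mathrm{VALS}(v)$ |
| value | the comma |

In training, the next token is uniform on $S(z)$; this is their Lemma 5.1. Indeed, the first line reveals the order, and lines are independent given the order. A context run with $d$ unused tokens stops with probability $1/(d+1)$, and otherwise continues uniformly. The other cases are immediate.

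A *training prefix* is a scored prefix of a possible training document. Let $\omega(z)$ be the probability that $z$ occurs in the sample of one step, divided by $KT$. Then $\sum_z\omega(z)\le1$.

A pair is *seen* if it occurs in some training prefix. A seen pair $f$ is *decisive* if all training prefixes containing it have the same target, written $S_f$. Otherwise it is *ambiguous*. A training prefix is *open* if it ends with the "=" of the first vertex of its fragment, and *closed* otherwise. The query and the target together determine which of the two it is. These notions are used only in the analysis.

**Lemma 5.1.** *The training data have the following properties.*

*(a) Every closed prefix contains a decisive pair.*

*(b) Every ambiguous pair occurs in closed prefixes with two different targets.*

*(c) If $f$ occurs with target $S$, then the prefixes that contain $f$ and have target $S$ have total $\omega$-mass at least $\mu=\pi/(KTA^{26}36^c)$.*

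Say that a string *supports* $S$ if it contains a decisive pair with $S_f=S$, and all its decisive pairs satisfy $S_f\supseteq S$.

**Lemma 5.2.** *Every scored prefix $z$ of a few-shot test document for a covered chain supports $S(z)$. If $M'\ge6$, this also holds for noisy test documents.*

The proofs are in Appendix B. A test prefix also contains unseen pairs, whose weights never change, and ambiguous pairs, which we control next.

### 5.2 Small Loss Silences Ambiguous Pairs

Let $b_S$ be the vector equal to $R$ on $S$ and $-R$ elsewhere. Define
$$\mathrm{CE}_S(\ell)=\log\sum_ye^{\ell_y}-\frac1{|S|}\sum_{y\in S}\ell_y,\qquad \Delta(z)=\mathrm{CE}_{S(z)}(\ell(z))-\mathrm{CE}_{S(z)}(b_{S(z)}).$$
Put $J=\sum_z\omega(z)\Delta(z)$, and let $J_{\rm cl}$ be the same sum over closed prefixes. The function $J$ differs from $\widehat L_{\rm train}/(KT)$ by a constant, so $\mathbb E\hat g=\nabla J$.

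**Lemma 5.3.** *Let $\theta\in\Theta$ and $C_1=TA^2e^{3R}/\mu$. Then every $\Delta(z)$ is nonnegative, $\widehat L_{\rm train}-L^*\le KTJ+\epsilon/2$, and*
$$e^{W_f}\|U_f-b_{S_f}\|_1\le C_1J\quad\text{for decisive }f,\qquad Re^{W_f}\le C_1J_{\rm cl}\quad\text{for ambiguous }f.$$

The reason is geometric. The best logits form a corner of a cube, and an average of points in the cube is near a corner only if every point with appreciable weight is near it. An ambiguous pair would have to be near two corners. Appendix C gives the proof.

### 5.3 SGD Reaches Small Loss and Keeps the Decisive Pairs

Call $\theta$ *attentive* if $W_f\ge-2$ for every decisive pair. The loss is not convex, but it has no spurious stationary point among attentive parameters.

**Lemma 5.4.** *Let $C_2=230\,T^2e^RC_1$. For every attentive $\theta\in\Theta$ there is $\theta'\in\Theta$ with*
$$\|\theta'-\theta\|^2\le F/\kappa,\qquad \langle\nabla J(\theta),\theta-\theta'\rangle\ge J(\theta)/C_2.$$

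SGD stays attentive because, for each decisive pair, the potential $W_f-\frac\kappa2\|U_f-b_{S_f}\|_2^2$ has nonnegative first-order drift until $W_f$ hits its upper bound.

**Lemma 5.5.** *Given $\tau,\delta\in(0,1)$, set*
$$\xi=\frac{\delta\tau^2}{36},\qquad \alpha=\frac{\kappa\xi}{24R^2FC_2},\qquad H=\frac{FC_2^2}{\kappa\xi}\log\frac{4R}\xi,$$
$$\eta=\min\Big\{\alpha^2,\frac{\delta}{512FH}\Big\},\qquad n=\lceil H/\eta\rceil.$$
*With probability at least $1-\delta$, the iterate $\theta_n$ is attentive and $J(\theta_n)\le\tau$.*

These two lemmas are proved in Appendices D and E. Together, Lemmas 5.1–5.5 give our main result.

**Theorem 5.6.** *Consider any FTCT task as in Section 3, and let $\epsilon,\delta\in(0,1)$. Run clipped SGD with the parameters of Lemma 5.5 for $\tau=\epsilon/(100KTC_1)$. The number of steps is*
$$n=\mathrm{poly}(A,T,2^c,1/\pi,1/\epsilon,1/\delta).$$
*With probability at least $1-\delta$, all of the following hold.*

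1. *Training: $\widehat L_{\rm train}(\theta_n)-L^*<\epsilon$.*
2. *Testing: greedy decoding is correct on every $k$-shot input for every covered chain, for all $1\le k\le K'$. Hence $L^k_{\rm test}(\theta_n)=0$ for every test distribution on covered chains.*
3. *Noise: if $M'\ge6$, greedy decoding also produces the correct order and chain values on every noisy version of these inputs.*

The proof is in Appendix F. As an example, let the fragments be uniformly random edges and take $K=2$. Then $1/\pi=|\mathcal E|\le A^2$, and every chain is covered. One-shot training on single edges therefore teaches the model all chains of the graph, although there may be exponentially many.

## 6 What Makes the Trained Transformer Compose

### 6.1 Induction and Parent Retrieval Are Learned

Yin and Wang observe two attention patterns in their experiments. In our model, both follow from training.

**Corollary 6.1.** *On the event of Theorem 5.6, the following holds for every closed training prefix.*

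- *If it ends with "=" after a fragment vertex, at least $1-\epsilon$ of the attention is on values of fragment vertices in the current line. For two-vertex fragments, this is the parent's value.*
- *If it ends with the comma after $u$ and $M'\ge6$, at least $1-\epsilon$ of the attention is on the context and vertex tokens of the successor of $u$ in the demonstrations.*

### 6.2 Low Training Loss Alone Is Not Enough

The fixed first layer does not by itself force generalization.

**Proposition 6.2.** *Let $\mathcal G$ be the path $v_1\to\dots\to v_N$, and let the possible fragments be its subpaths of $M$ vertices, where $2\le M<N$. On the event of Theorem 5.6, one can move a single output vector of $\theta_n$ outside the clipping range so that the training loss strictly decreases, while $L^k_{\rm test}=1$ on the full chain for all $1\le k\le K'$.*

Both statements are proved in Appendix F.

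## 7 Conclusion

Gradient training on fragments can produce a Transformer with nearly optimal training loss and no errors on complete chains, and single edges are long enough. Bounded output weights remove the ambiguous keys, while the dynamics preserve the decisive ones.

The result has limits. The first layer is fixed, and the trained weights are indexed by pairs of states. The step bound has a large polynomial degree, and it is exponential in the context-set size $c$. Like the original theorem, ours says nothing about zero-shot prompts. It also does not contradict the ratio $0.3$ measured for GPT-2-style models, but shows that this ratio is not intrinsic to FTCT.

## A Transformer Architecture

**First layer.** We use the conventions of Yin and Wang: attention is hard, and each token–position combination has its own orthonormal embedding. Any function of $(z_t,t,z_s,s)$ is then a valid attention score. We use $c+2$ heads.

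- One head gives score $s$ to vertex tokens at positions $s<t$, and score $0$ elsewhere. It copies $\nu_t$.
- One head attends uniformly to position $1$ and the newlines, with value $\mathbf 1[s=1]$. It returns $1/(1+j_t)$.
- For each $1\le i\le c$, one head copies $z_{\max(t-i,1)}$.

Tokens within a run are distinct. Hence $\sigma_t$ equals $\sigma=(a,u,\Gamma)$ exactly when $z_t=a$, $\nu_t=u$ and, if $\Gamma\ne\varnothing$, the last $|\Gamma|$ tokens lie in $\Gamma$ and the preceding one is not a context token. The number $m_\sigma$ of violated conditions is an affine function of the embedding and the head outputs.

Let $\Lambda(y)=\mathrm{relu}(y+1)-2\,\mathrm{relu}(y)+\mathrm{relu}(y-1)$. For $0\le j<T$, a ReLU MLP computes
$$x_{\sigma,j}=\Lambda\Big(T^2\Big(\frac1{1+j_t}-\frac1{1+j}+2m_\sigma\Big)\Big)=\mathbf 1[(\sigma_t,j_t)=(\sigma,j)].$$

**Second layer.** The query–key entry between $(\sigma,j)$ and $(\sigma',j')$ is $W_{(\sigma,\sigma',\mathbf 1[j=j'])}$. The head writes the softmax average $o$ of the vectors $x$ into a fresh block.

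**Output layer.** The hidden unit $\mathrm{relu}(x_{\sigma,j}+o_{\sigma',j'}-1)$ equals $x_{\sigma,j}\,o_{\sigma',j'}$. Giving it the outgoing vector $U_{(\sigma,\sigma',\mathbf 1[j=j'])}$ yields (1).

## B Proofs of Lemmas 5.1 and 5.2

Call a query *simple* if its token is a context token, a vertex, a value, or the "=" of a noise vertex. A simple query determines the target. A state *mentions* its vertex $\nu$. It also mentions $v$ if its token is $v$ or lies in $\mathrm{CONT}(v)$.

**Lemma B.1.** *Let $f$ be a seen pair.*

*(i) If its query is simple, $f$ is decisive.*

*(ii) Suppose its query is the "=" of $v\in\mathcal V$. If its key is the value $q$ of some $u\in\mathcal V$ in the same line, then $f$ is decisive with target $\{q+h(v)-h(u)\}$. Otherwise, if $f$ occurs with a singleton target, it occurs with two different singleton targets.*

*(iii) Suppose its query is the comma after $u$. If its key has $\nu=u$ and a token in $\{x\}\cup\mathrm{CONT}(x)$ for some vertex $x$, then $f$ is decisive with target $\mathrm{CONT}(x)$. Otherwise $f$ is ambiguous, provided that it mentions no noise vertex or $M'\ge6$.*

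*Proof.* Part (i) is immediate.

For (ii), the quantity "value minus $h$" is the same for all fragment vertices in a line, which gives the first claim. For the second, change the first value of the fragment in the last line. This changes the singleton target. The only states that change are those at values of fragment vertices in that line, so $f$ is still present.

For (iii), $u$ is followed by a comma, so it is not last and does not appear in a header. The context and vertex tokens with $\nu=u$ are therefore exactly those of its successor. This gives the first claim.

For the second claim, take a training document with a scored prefix containing $f$, and let $x$ be the successor of $u$ there. Suppose that the order has a noise vertex $w\ne x$ that is neither last nor mentioned by $f$. Move the clause of $w$ to just after that of $u$ in every line. The header and the relative order of the other clauses are unchanged.

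Outside the clause of $w$, states change only at the context and vertex tokens of two vertices. One is the old successor of $w$, where these states mention $w$. The other is $x$, where they have the form in the first claim. The key of $f$ is of neither kind. So $f$ still occurs, now with target $\mathrm{CONT}(w)\ne\mathrm{CONT}(x)$.

Such a $w$ exists if $M'\ge6$, since $f$ mentions at most three vertices. It also exists if $f$ mentions no noise and $x\in\mathcal V$, since $M'\ge2$. In the remaining case, $f$ mentions no noise and $x$ is noise. Exchange $x$ with another noise vertex, choosing admissible values and contexts. This again keeps $f$ and changes the target. ∎

### B.1 Proof of Lemma 5.1

**(a)** If the query is simple, take the position itself as key. At the "=" of a fragment vertex with a parent, take the parent's value. At a comma, take the successor's vertex token in the previous line. Each of these pairs is decisive by Lemma B.1.

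**(b)** Prefixes ending in a comma are closed, which settles comma queries. By Lemma B.1(i), the only other case is the "=" of some $v\in\mathcal V$. At most one target of the pair is $\mathrm{VALS}(v)$, so another is a singleton. Lemma B.1(ii) then gives two singleton targets, and both belong to closed prefixes.

**(c)** Fix a witness document with its query and key positions. Assign each position to the vertex of its clause. A comma or newline belongs to the preceding clause, and a header belongs to the last vertex. Let $X$ consist of the vertices of the two positions, their predecessors in the order, the successor of the query's vertex, and the first and last vertices, whenever these exist. Then $|X|\le7$.

Draw a new document with the same number of shots. It has the same fragment with probability at least $\pi$. Its noise set contains the noise vertices of $X$ with probability at least $A^{-7}$.

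Generate its uniform interleaving by inserting the noise vertices one at a time into uniform slots, starting with those in $X$. With probability at least $A^{-7}$, these first insertions reproduce the witness order restricted to the fragment and $X$.

Suppose there are now $s$ slots and $d$ vertices left to insert. Forbid the two end slots and the slots between members of $X$ that are adjacent in the witness. This forbids $b\le8$ slots. If $d>0$, the witness shows that $s>b$. All remaining insertions then avoid the forbidden slots with probability
$$\prod_{i=0}^{d-1}\frac{s-b+i}{s+i}=\prod_{j=1}^{b}\frac{s-j}{s+d-j}\ge A^{-8}.$$

Next require the first fragment value in each of the two relevant lines, and any noise values at the two positions, to agree with the witness. This has probability at least $A^{-4}$.

Finally, suppose that one of the positions is the $i$th token of a run. Require that run to have full length, with the witness's $i$th token and the witness's set of earlier tokens. This prescribes three consecutive blocks of a uniform ordering, so its probability is at least $c^{-1}3^{-c}\ge6^{-c}$. Two positions in the same run prescribe at most five blocks, with probability at least $10^{-c}$. In all cases, the requirements on runs hold with probability at least $36^{-c}$.

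On the intersection of these events, the corresponding prefix is scored, contains $f$ and has target $S$. Multiplying the bounds and dividing by $KT$ gives $\mu$. ∎

### B.2 Proof of Lemma 5.2

The prefix $z$ ends at the comma after some $u$, or inside the clause of its successor $v$. The vertex $v$ is not the first vertex of the chain.

Choose a possible fragment that is a subchain of the test chain. If $v\in\mathcal V$, let it contain the edge into $v$. If only $u$ lies in $\mathcal V$, let it contain $u$. Insert whichever of $u,v$ are noise so that $u,v$ are consecutive. Put the remaining noise vertices at the end; there is at least one.

Copying the shared clauses from the last two test lines gives a possible one-shot training document. Its corresponding prefix is closed and has the same query and target as $z$. The decisive pair chosen in the proof of Lemma 5.1(a) occurs in both prefixes, so it has target $S(z)$.

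Now let $f$ be any decisive pair in $z$.

- If its query is simple, then $S_f=S(z)$.
- If its query is the "=" of $v\in\mathcal V$, Lemma B.1(ii) leaves two cases. Either $S_f=\mathrm{VALS}(v)\supseteq S(z)$, or the key is the value $q$ of a chain vertex $x$ in the same line. In the latter case $S_f=\{q+h(v)-h(x)\}=S(z)$.
- If its query is a comma, then $f$ mentions no noise or $M'\ge6$. By Lemma B.1(iii), its key is a context or vertex token with $\nu=u$. In the test document such a token belongs to $v$, so $S_f=S(z)$. ∎

## C Proof of Lemma 5.3

Every target $S$ is a nonempty proper subset of $\mathcal A$. Let $p=\mathrm{softmax}(b_S)$. Coordinate $y$ of $\nabla\mathrm{CE}_S(b_S)$ equals
$$p_y\ge e^{-2R}/A\quad\text{if }y\notin S,\qquad -p(\mathcal A\setminus S)/|S|\le-e^{-2R}/A^2\quad\text{if }y\in S.$$
Each coordinate of $U_f-b_S$ is zero or has the same sign as the corresponding coordinate of this gradient. Convexity therefore gives, for $S=S(z)$,
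$$\Delta(z)\ge\langle\nabla\mathrm{CE}_S(b_S),\ell(z)-b_S\rangle\ge\frac{e^{-2R}}{A^2}\sum_fa_f(z)\|U_f-b_S\|_1\ge0.\tag{2}$$

Also $\mathrm{CE}_S(b_S)-\log|S|\le Ae^{-2R}=\epsilon/(2KT)$. Since $L^*=KT\sum_z\omega(z)\log|S(z)|$, the bound on the training loss follows.

Whenever $f$ occurs in $z$, we have $a_f(z)\ge e^{W_f-R}/T$. Sum (2) over the prefixes that contain $f$ and have target $S$. If there are any, Lemma 5.1(c) gives
$$e^{W_f}\|U_f-b_S\|_1\le C_1J,$$
and $J$ can be replaced by $J_{\rm cl}$ if these prefixes are closed. This proves the claim for decisive pairs.

For an ambiguous pair, apply the bound to the two targets $S\ne S'$ of Lemma 5.1(b). The triangle inequality gives
$$2Re^{W_f}\le e^{W_f}\|b_S-b_{S'}\|_1\le2C_1J_{\rm cl}.\qquad∎$$

## D Proof of Lemma 5.4

Put $r(z)=-\nabla\mathrm{CE}_{S(z)}(\ell(z))$, so that $\|r\|_1\le2$. Omitting the argument $z$, we have
$$-\nabla_{U_f}J=\sum_z\omega\,a_f\,r,\qquad-\partial_{W_f}J=\sum_z\omega\,a_f\langle U_f-\ell,r\rangle.$$
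In particular $\sum_f\partial_{W_f}J=0$, and unseen pairs have zero gradient. For a decisive pair $f$ and any $\theta\in\Theta$, convexity gives
$$-\partial_{W_f}J+\langle\nabla_{U_f}J,U_f-b_{S_f}\rangle=\sum_z\omega\,a_f\langle b_{S_f}-\ell,r\rangle\ge\sum_z\omega\,a_f\,\Delta\ge0.\tag{3}$$

**Closed prefixes.** Obtain $\theta^{(1)}$ from $\theta$ by subtracting $1$ from every ambiguous score and setting $U_f=b_{S_f}$ for every decisive pair. Because the score gradients sum to zero, $D_1=\langle\nabla J,\theta-\theta^{(1)}\rangle$ is the sum of the left side of (3) over decisive pairs.

Since $\theta$ is attentive, Lemma 5.1(a) shows that each closed prefix puts attention at least $e^{-2-R}/T$ on decisive pairs. Hence
$$J_{\rm cl}\le Te^{R+2}D_1.$$

**Open prefixes.** Obtain $\theta^{(2)}$ from $\theta$ by setting $U_f=b_{\mathrm{VALS}(v)}$ for every pair that occurs in an open prefix, where $v$ is the vertex of its query. Let $D_2=\langle\nabla J,\theta-\theta^{(2)}\rangle$. An open prefix contributes $\omega\langle b_{S(z)}-\ell,r\rangle\ge\omega\Delta$ to $D_2$.

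Any modified pair that also occurs in a closed prefix is ambiguous. The softmax denominator of a closed prefix is at least $e^{-2}$, so Lemma 5.3 gives
$$\sum_{f\text{ ambiguous}}a_f(z)\le e^2TC_1J_{\rm cl}/R\qquad\text{for closed }z.\tag{4}$$
A change of output vector has inner product at most $4R$ with $r$ in absolute value. Thus
$$D_2\ge(J-J_{\rm cl})-4e^2TC_1J_{\rm cl}\ge J-31TC_1J_{\rm cl}.$$

Combining the two estimates gives
$$J\le D_2+31T^2e^{R+2}C_1D_1\le C_2\max(D_1,D_2).$$
Both points lie in $\Theta$. In either move, each pair contributes at most $1/\kappa=4R^2A$ to the squared distance. Take $\theta'$ to be the point with the larger $D_i$. ∎

## E Proof of Lemma 5.5

Write $\mathbb E_i$ for expectation conditional on $\theta_0,\dots,\theta_i$.

### E.1 Smoothness

At a point of $\Theta$, differentiate along a direction of Euclidean norm one. The derivatives $d_f$ of the scores lie in $[-1,1]$. With mean and variance taken under $a$,
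$$a_f'=a_f(d_f-\bar d),\qquad a_f''=a_f\big((d_f-\bar d)^2-\mathrm{Var}(d)\big).$$
So $\|a'\|_1\le1$ and $\|a''\|_1\le2$. It follows that $\|\ell'\|_\infty\le R+1\le2R$ and $\|\ell''\|_\infty\le2R+2\le4R$.

The loss of one token therefore has first derivative at most $G=4R$ and second derivative at most $4R^2+8R\le\beta=12R^2$ in absolute value. A sample has at most $KT$ scored tokens, so $\|\hat g\|_2\le G$. Since $\|\cdot\|$ dominates the Euclidean norm, $J$ is $G$-Lipschitz in $\|\cdot\|$ on $\Theta$, and
$$|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle|\le\tfrac\beta2\|\theta'-\theta\|^2.\tag{5}$$

### E.2 All Iterates Are Attentive

Fix a decisive pair $f$ and let $b=b_{S_f}$. At step $i$, define
$$\Psi_i=W_f-\tfrac\kappa2\|U_f-b\|_2^2,\qquad Y_i=-\hat g_{W_f}+\langle\hat g_{U_f},U_f-b\rangle.$$
We always have $W_f-\frac12\le\Psi_i\le W_f$. By (3), $\mathbb E_iY_i\ge0$. By Cauchy–Schwarz, $Y_i^2\le2G^2/\kappa$. Note also that $\kappa G^2=4/A\le1$.

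Clipping $U_f$ cannot increase its distance to $b$. So at any step that does not clip $W_f$,
$$\Psi_{i+1}-\Psi_i\ge\kappa\eta Y_i-\tfrac12\kappa\eta^2G^2\ge\kappa\eta Y_i-\tfrac12\eta^2.\tag{6}$$

The martingale $Z_j=\kappa\eta\sum_{i<j}(Y_i-\mathbb E_iY_i)$ satisfies $\mathbb EZ_n^2\le2\eta^2n$. Our parameters give $\eta^2n\le2\eta H\le\delta/(256F)$. By Kolmogorov's maximal inequality and a union bound, with probability at least $1-\delta/2$ we have $\max_{j\le n}|Z_j|\le\frac18$ for every decisive pair.

On this event, fix $j\le n$. Let $i\le j$ be the last time at which $W_f$ has just been clipped, or $i=0$ if there is none. Then $W_f\ge-1$ at time $i$, so $\Psi_i\ge-\frac32$. Summing (6) from time $i$ to time $j$ gives
$$\Psi_j\ge-\tfrac32-\tfrac14-\tfrac12\eta^2n\ge-2.$$
Hence $\theta_0,\dots,\theta_n$ are all attentive.

### E.3 Convergence of the Last Iterate

Define the Moreau envelope
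$$\phi(\theta)=\min_{\theta'\in\Theta}\big\{J(\theta')+\beta\|\theta'-\theta\|^2\big\},$$
and let $\hat\theta$ denote a minimizer. On $\Theta$ we have $0\le\phi\le J\le4R$.

Use $\hat\theta_i$ as a candidate in the definition of $\phi(\theta_{i+1})$. Projection is nonexpansive, so
$$\begin{aligned}\mathbb E_i\phi(\theta_{i+1})&\le\phi(\theta_i)-2\beta\eta\langle\nabla J(\theta_i),\theta_i-\hat\theta_i\rangle+\beta\eta^2G^2\\&\le\phi(\theta_i)-2\beta\eta\big(J(\theta_i)-\phi(\theta_i)\big)+\beta\eta^2G^2,\end{aligned}$$
where the second line uses (5).

Let $\rho^2=F/\kappa$, so that $\alpha=\xi/(2\beta\rho^2C_2)\le1$. If $\theta_i$ is attentive, take $\theta'$ from Lemma 5.4 and use $\theta_i+\alpha(\theta'-\theta_i)$ as a candidate for $\phi(\theta_i)$. By (5) and $J\ge\phi$,
$$J(\theta_i)-\phi(\theta_i)\ge\frac\alpha{C_2}\phi(\theta_i)-\frac32\beta\alpha^2\rho^2.$$
Put $\gamma=2\beta\eta\alpha/C_2=\eta\xi/(\rho^2C_2^2)\le1$. Since $\eta\le\alpha^2$ and $G^2\le\beta\rho^2$, we obtain
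$$\mathbb E_i\phi(\theta_{i+1})\le(1-\gamma)\phi(\theta_i)+4\beta^2\eta\alpha^2\rho^2=(1-\gamma)\phi(\theta_i)+\gamma\xi.$$

Let $I_i$ indicate that $\theta_0,\dots,\theta_i$ are attentive. Since $I_{i+1}\le I_i$ and $\phi\ge0$, iterating gives
$$\mathbb E[\phi(\theta_n)I_n]\le4Re^{-\gamma n}+\xi\le2\xi.$$
By Markov's inequality, the event that $I_n=1$ and $\phi(\theta_n)>\tau^2/9$ has probability at most $\delta/2$. Together with Section E.2, this shows that $I_n=1$ and $\phi(\theta_n)\le\tau^2/9$ with probability at least $1-\delta$. In that case
$$J(\theta_n)\le J(\hat\theta_n)+G\|\theta_n-\hat\theta_n\|\le\phi(\theta_n)+G\sqrt{\phi(\theta_n)/\beta}\le\tau.\qquad∎$$

## F Proofs of Theorem 5.6, Corollary 6.1 and Proposition 6.2

We work on the event of Lemma 5.5. The bound on $n$ follows from the displayed parameters, because $K\le T$ and $e^R=\sqrt{2KTA/\epsilon}$.

### F.1 Proof of Theorem 5.6

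Part 1 follows from Lemma 5.3, since $KT\tau<\epsilon/2$. For the other parts we prove a claim.

**Claim.** *If a string of length at most $T$ supports $S$, then every token with maximal logit lies in $S$.*

Up to a positive factor, the logit vector is $\sum_se^{W_{f_s}}U_{f_s}$. Compare it with
$$V=\sum_{s:\,f_s\text{ decisive}}e^{W_{f_s}}b_{S_{f_s}}.$$
By Lemma 5.3, a position with a seen pair contributes an error of at most $C_1\tau\le1/(100T)$ in each coordinate. An unseen pair keeps its initial weights, so it contributes at most $e/(100T)$. The total error in each coordinate is below $0.03$.

Take $y\in S$ and $y'\notin S$. Every decisive pair in the string has $y\in S_f$, so none favors $y'$ over $y$. One of them has $S_f=S$, and its score is at least $-2$. Hence $V_y-V_{y'}\ge2Re^{-2}>0.06$, which proves the claim.

By Lemma 5.2, greedy decoding therefore picks a token of $S(z)$ at every scored test prefix. Appending any such token gives a prefix of a valid test document with the same order and the same starting value. Induction over the generated tokens proves parts 2 and 3, whatever rule is used to break ties. ∎

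### F.2 Proof of Corollary 6.1

By (4), a closed training prefix puts attention at most $e^2TC_1\tau\le\epsilon$ on ambiguous pairs. All its other pairs are decisive. Parts (ii) and (iii) of Lemma B.1 identify their keys as the ones stated. ∎

### F.3 Proof of Proposition 6.2

Let $f$ be the pair whose query is the comma after $v_M$ and whose key is the comma after $v_1$ in an earlier line. This pair is seen. In any training prefix that contains it, the fragment is $(v_1,\dots,v_M)$, so the successor of $v_M$ is noise.

Let $B$ be the set of all context tokens of noise vertices, and add $\lambda\mathbf 1_B$ to $U_f$, where $\lambda>0$. In every affected training prefix, the target lies in $B$ and all logits in $B$ rise by the same positive amount. The training loss therefore strictly decreases.

On a test input, decoding is unchanged until the comma after $v_M$. There $f$ occurs with positive attention. There are finitely many test prefixes, so for large $\lambda$ the next token is always a context token of some noise vertex $w$.

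The following queries are simple, and they do not involve $f$. Each occurs in training with itself as key, because $w$ can follow $v_M$. Each of these strings therefore supports the set consisting of $w$ and its unused context tokens. By the claim in Section F.1, the model finishes the run and outputs $w$ in place of $v_{M+1}$. Every test input is answered incorrectly. ∎
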